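# Exact selective inference via separable randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a randomized LASSO, the conditional likelihood contains an orthant probability whose dimension is the number of selected variables. Existing methods approximate it, integrate it by Monte Carlo, or avoid it by further conditioning. We show that it splits into univariate factors, for every selected model, exactly when the randomization is independent noise added to the regression coefficients. The pivot of the optimal unbiased test is then a ratio of one-dimensional integrals, also after multiple queries. We then find the best noise. Among all smooth randomizations whose intervals for selected coefficients never exceed a data splitting benchmark, whatever the error variance, exactly one (up to location) perturbs every coefficient least. It is separable and non-Gaussian, with 31% less variance than the Gaussian. For ordinary data carving, a related factorization gives an exact pivot whose one-sided tests dominate those of Panigrahi, Fry and Taylor.

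## 1 Introduction

A model chosen by looking at the data cannot be analyzed as if it had been fixed in advance. Conditioning on the outcome of selection repairs this (Fithian et al., 2014; Lee et al., 2016), but the resulting intervals can have infinite expected length (Kivaranovic and Leeb, 2021). Adding noise to the selection step leaves more information for inference (Tian and Taylor, 2018). The difficulty is then computational, because the noise must be integrated out.

Panigrahi and Taylor (2023), hereafter PT, call the result a *soft-truncated likelihood*. In their univariate file drawer example, the truncating function is a normal distribution function. For the LASSO it is an orthant probability. They approximate the likelihood through a convex program, and note that this program separates across queries. Their formulas leave the covariance of the noise free, which suggests a question. *Can the noise be chosen so that the exact likelihood separates across variables, making the LASSO a product of file drawers? And which noise is best?*

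**An informal overview of the results.** For a design $X$ of full column rank, run the ordinary LASSO on $y+X\xi$, where $\xi$ has independent coordinates. In PT's notation the randomization is $\omega=X^\top X\xi$. If $\xi$ is standard Gaussian, $\omega$ has covariance $(X^\top X)^2$, whereas the usual choices are multiples of $I$ and $X^\top X$. With this change, the truncating function is a product of univariate distribution functions, one for each selected variable. This holds however correlated the design is.

Since any noise law can now be used, we optimize over it. The answer, up to scale, is the symmetric law with

$$\mathbb P(|\xi_j|>x)=e^{-x-x^2/2},\qquad x\ge0. \tag{1}$$

It gives the same bound on interval length as the standard Gaussian, and is stochastically smaller in absolute value. The optimization ranges over dependent noise too, and the optimum turns out to have independent coordinates.

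**Comparison with existing methods.** Panigrahi, Fry and Taylor (2024), hereafter PFT, report an example in which PT's nominal 90% intervals cover about 86% of the time. Their own pivot is exact, but it conditions on more, and its intervals are about 30% longer in that example. The table places our results among these methods.

| Method | Randomization | Exact | Conditioning beyond the subgradient and nuisance statistics | Computation |
|---|---|---|---|---|
| PT | Gaussian | no | none | convex program |
| Liu (2023) | Gaussian | up to Monte Carlo error | none | multivariate integration |
| PFT | Gaussian | yes | all but one direction of the solution | univariate integrals |
| Theorem 2 | separable | yes | none | univariate integrals |
| Theorem 5 | data carving | yes | a noisy version of PFT's statistic | univariate integrals |

**Further related work.** Kivaranovic and Leeb (2024) proved the sharp length bound for Gaussian noise, which our Proposition 2.1 extends to other laws, with a converse. Tian and Taylor (2018) observed numerically that logistic noise may preserve more information than Gaussian noise. Independent coordinates of $\omega$ are known to factor the *inactive* constraints (Panigrahi et al., 2017); here the active ones factor. Bakshi et al. (2026) design a randomization with explicit selection probabilities for inference on winners. He and Liu (2026) treat general selection rules by sampling.

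Section 2 studies the file drawer problem. Section 3 gives the main results for the LASSO, and Section 4 extends them to multiple queries. Section 5 treats data carving, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Optimal Randomization: A First Example

We write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. Fix $q\in(0,1)$ and put $\ell=2\Phi^{-1}(1-q/2)$.

### 2.1 Soft truncation and interval length

Suppose that $T\sim N(\theta,s^2)$ is reported only if $T+\tau\xi>0$, where $\xi$ is independent of $T$ and has a symmetric distribution function $F$. The conditional density of $T$ is the normal density reweighted by $w(t)=F(t/\tau)$. For any weight $w$, the exact pivot and the equal-tailed interval are

$$\mathcal P(\theta)=\frac{\int_{-\infty}^{T}\phi\big(\frac{t-\theta}{s}\big)w(t)\,dt}{\int_{-\infty}^{\infty}\phi\big(\frac{t-\theta}{s}\big)w(t)\,dt},\qquad C=\Big\{\theta:\frac q2\le\mathcal P(\theta)\le1-\frac q2\Big\}. \tag{2}$$

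**Proposition 2.1.** *Let $w$ be positive, bounded and $C^2$, and put $\rho=-\log w$.*

*(a) If $\rho''\le\kappa$ for some $\kappa\ge0$, then $|C|\le \ell s\sqrt{1+\kappa s^2}$.*

*(b) If $\rho''\ge0$, then $|C|\ge\ell s$.*

*(c) For fixed $w$ and $T$, $|C|=\ell s\,\{1+\tfrac12\rho''(T)s^2+o(s^2)\}$ as $s\to0$.*

Thus the bound in (a) holds for all $T$ and $s$ if and only if $\rho''\le\kappa$. Since $0<-(\log\Phi)''<1$, Gaussian noise gives the bound $\ell s\sqrt{1+s^2/\tau^2}$, which is the length obtained by data splitting.

### 2.2 A smaller noise with the same guarantee

Let $F_*$ be the distribution function of the symmetric law (1). To sample from it, attach a random sign to $\sqrt{1+2\mathcal E}-1$, with $\mathcal E$ standard exponential.

**Proposition 2.2.** *The density $f_*(x)=\frac12(1+|x|)e^{-|x|-x^2/2}$ is $C^2$, and*

$$0\le-(\log F_*)''\le1,\qquad 1\le-(\log f_*)''\le2 .$$

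*Moreover $e^{-x-x^2/2}<2\bar\Phi(x)$ for $x>0$, and the variance of $F_*$ is*

$$v_*=2-2\sqrt{2\pi e}\;\bar\Phi(1)=0.6886\ldots$$

For comparison, logistic noise scaled to the same curvature bound has variance $\pi^2/12=0.822\ldots$. Theorem 3 shows that $v_*$ cannot be improved.

## 3 Exact Inference Post the Randomized LASSO

### 3.1 Framework

Let $y\sim N(\mu,\sigma^2I_n)$, with $\sigma$ known and $\mu$ arbitrary. Fix $X\in\mathbb R^{n\times p}$, with columns $x_j$. For $\lambda>0$, $\epsilon\ge0$ and noise $\omega$ independent of $y$, PT's query is

$$\hat o=\arg\min_o\ \tfrac12\|y-Xo\|^2+\lambda\|o\|_1+\tfrac\epsilon2\|o\|^2-\omega^\top o. \tag{3}$$

We assume that $H=X^\top X+\epsilon I$ is invertible, so $p>n$ is allowed when $\epsilon>0$. As in PT, we condition on the subgradient $S=X^\top y+\omega-H\hat o$. Almost surely, $S$ determines the active set $E$ and its signs $z$. Define

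$$\xi=H^{-1}\omega,\qquad u(y)=H^{-1}(X^\top y-S).$$

The K.K.T. conditions then read $\hat o=u(y)+\xi$.

Call the randomization *regular* if $\xi$ has a positive, bounded $C^2$ density $g$ that is integrable over every translate of a coordinate subspace. Call it *separable* if, in addition, the coordinates of $\xi$ are independent.

### 3.2 Separable soft-truncated likelihood

**Theorem 1.** *For a regular randomization, the density of $S$ given $y$ is, up to a factor free of $y$,*

$$\pi_S(y)=\int_{\{z_jo_j>0,\ j\in E\}}g\big(o_E-u_E(y),\,-u_{E^c}(y)\big)\,do_E. \tag{4}$$

*(a) If the randomization is separable, with marginal densities $g_k$, then*

$$\pi_S(y)=\prod_{j\in E}\mathbb P_\xi\{z_j(u_j(y)+\xi_j)>0\}\prod_{k\notin E}g_k(-u_k(y)). \tag{5}$$

*(b) Conversely, suppose that for every pair $E=\{j,k\}$ and every $u_{E^c}$, the integral (4) with positive signs is a function of $u_j$ times a function of $u_k$. Then the randomization is separable.*

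In particular, PT's Gaussian orthant probability factors for every selected model if and only if $\operatorname{Cov}(\omega)=HDH$ with $D$ diagonal.

### 3.3 Exact inference

Let the target be $\theta=\nu^\top\mu$, where $\nu\ne0$ may depend on $S$. Put

$$T=\nu^\top y,\qquad s=\sigma\|\nu\|,\qquad N=y-\frac{T\nu}{\|\nu\|^2},\qquad a=\frac{H^{-1}X^\top\nu}{\|\nu\|^2},$$

so that $u(y)=u(N)+aT$.

The main targets are the *selected coefficients*, given by $\nu=X_EG_E^{-1}e_j$ with $G_E=X_E^\top X_E$ and $j\in E$. For these, if $\epsilon=0$,

$$a_E=G_E^{-1}e_j/(G_E^{-1})_{jj},\qquad a_{E^c}=0. \tag{6}$$

The second product in (5) then does not involve $T$, and it cancels from the pivot.

**Theorem 2.** *For a regular randomization, the pivot (2) with $w(t)=\pi_S(N+t\nu/\|\nu\|^2)$ is uniformly distributed given $(S,N)$.*

*Suppose that the $\xi_j/\tau$ are i.i.d. with distribution function $F\in\{\Phi,F_*\}$. Then the one-sided tests from this pivot are uniformly most powerful unbiased conditionally on $S$. Moreover, for all data,*

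$$\ell s\le|C|\le\ell s\sqrt{1+\kappa s^2},\qquad \kappa=\frac{\|a_E\|^2+\iota\|a_{E^c}\|^2}{\tau^2},$$

*where $\iota=1$ for $\Phi$ and $\iota=2$ for $F_*$.*

**Algorithm 1** (selected coefficients, $\epsilon=0$).

1. Draw $\xi_j/\tau$ i.i.d. from $F$. Run the LASSO on $y+X\xi$ to obtain $\hat o$, $E$ and $z$.
2. For each $j\in E$, compute $T$, $s$ and $a$, and set
$$w(t)=\prod_{k\in E}F\Big(\frac{z_k\{\hat o_k-\xi_k+a_k(t-T)\}}{\tau}\Big).$$
3. Obtain p-values and intervals from (2) by univariate quadrature.

Separability also gives PT's estimating equations an exact meaning. Let $\hat\beta=G_E^{-1}X_E^\top y$, $\beta_E=G_E^{-1}X_E^\top\mu$ and $\Sigma=\sigma^2G_E^{-1}$, and put $R(u_E)=-\sum_{j\in E}\log F(z_ju_j/\tau)$.

**Proposition 3.1.** *Let $\epsilon=0$ and $F\in\{\Phi,F_*\}$. Conditionally on $S$, the statistic $\hat\beta+\Sigma\nabla R(u_E)$ is the minimum variance unbiased estimator of $\beta_E$, and $\Sigma+\Sigma\nabla^2R(u_E)\Sigma$ is unbiased for its covariance.*

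*For $F=\Phi$, these are the estimate and the inverse information returned by PT's Algorithm 1 with the barrier $\sum_{j\in E}B(z_jo_j/\tau)$, where*

$$B(o)=\sup_x\{-\log\Phi(x)-\tfrac12(x-o)^2\}.$$

Selective unbiased estimation is treated by Tian and Taylor (2018). The point here is that the estimator is explicit for an arbitrary full-rank design.

### 3.4 The optimal randomization

If $\xi\sim N(0,\tau^2I)$, then $T-s^2a^\top\xi/\tau^2$ is independent of the selection statistic $X^\top y+\omega$. This is data splitting in the sense of Rasines and Young (2023), and its interval has length

$$\ell s\sqrt{1+s^2\|a\|^2/\tau^2}. \tag{7}$$

Let $\epsilon=0$ and fix any $X$ of full column rank. Call a regular randomization *$\tau$-safe* if, for every $\sigma>0$ and all data for which (2) is defined, the exact interval for each selected coefficient is no longer than (7). The randomization need not be Gaussian, symmetric, log-concave or separable.

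**Theorem 3.**

*(a) The randomization with $\xi_j/\tau$ i.i.d. from $F_*$ is $\tau$-safe.*

*(b) For every $\tau$-safe randomization and every $j$, with $m_j$ the median of $\xi_j$,*

$$\min\{\mathbb P(\xi_j>m_j+\tau x),\ \mathbb P(\xi_j<m_j-\tau x)\}\ge\tfrac12e^{-x-x^2/2}\qquad(x\ge0),$$

*and $\operatorname{Var}(\xi_j)\ge v_*\tau^2$.*

*(c) A $\tau$-safe randomization attains the variance bound for all $j$ if and only if the variables $(\xi_j-m_j)/\tau$ are i.i.d. from $F_*$.*

**Remark 1.** The gain is specific to targets in the selected model. Suppose that (7) is required for every $\nu$. Taking $E=\emptyset$ and $\nu=x_j/\|x_j\|^2$ in Proposition 2.1(c) gives $-\partial_j^2\log g\le\tau^{-2}$. By (9) below, $\xi_j$ then has variance at least $\tau^2$ given the other coordinates. Under this stronger requirement, Gaussian noise is optimal.

**Remark 2.** Data carving adds $N(0,\eta^2\sigma^2I_n)$ noise to $y$ and guarantees length at most $\ell s\sqrt{1+\eta^{-2}}$. By (6), $s^2\|a\|^2\le\sigma^2/\lambda_{\min}(X^\top X)$. So Algorithm 1 has the same guarantee when $\tau^2=\eta^2\sigma^2/\lambda_{\min}(X^\top X)$. With $F=F_*$,

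$$\operatorname{Cov}(X\xi)\preceq v_*\operatorname{cond}(X^\top X)\,\eta^2\sigma^2I_n .$$

This is less noise than carving uses if the condition number is below $1.45$. For ill-conditioned designs it can be much more, which motivates Section 5.

## 4 Exact Inference Post Multiple Queries

Consider $L$ queries of the form (3). The design and tuning parameters of query $l$, including its noise scale $\tau_l$, may depend on the earlier subgradients. Each query uses fresh i.i.d. noise from $\Phi$ or $F_*$. The target $\nu$ may depend on all the subgradients $S^{(1)},\dots,S^{(L)}$. Let $w_l$ and $\kappa_l$ be the quantities of Theorem 2 for query $l$.

**Theorem 4.** *The pivot (2) with $w=\prod_lw_l$ is uniformly distributed given $(S^{(1)},\dots,S^{(L)},N)$. Its one-sided tests are uniformly most powerful unbiased given the subgradients, and*

$$\ell s\le|C|\le\ell s\Big(1+s^2\sum_{l=1}^L\kappa_l\Big)^{1/2}.$$

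The likelihood thus separates across both queries and variables, and the pivot remains a ratio of univariate integrals for every $L$.

## 5 Exact Inference Post Data Carving

We now keep the standard randomization and introduce independence after selection. Run the ordinary LASSO on $y+\zeta$, where $\zeta\sim N(0,\eta^2\sigma^2I_n)$. We allow any $p$, and assume that the columns of $X$ are in general position. Then the solution is unique and $G_E$ is invertible (Tibshirani, 2013). A variable may be left unpenalized, as a treatment indicator usually is. It then always lies in $E$ and has no sign constraint.

Suppose that $|E|\ge2$, and fix a selected coefficient $j$. Define $\nu,T,s,N$ as before, and let $a=a_E$ be as in (6). Put

$$\tilde T=\nu^\top(y+\zeta),\qquad \gamma=G_E^{-1}X_E^\top\zeta-a\,\nu^\top\zeta,\qquad \Gamma=\eta^2\sigma^2G_{E\setminus j}^{-1},\qquad\delta^2=\lambda_{\min}(\Gamma).$$

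For fixed $E$, we have $\gamma_j=0$ and $\gamma_{-j}\sim N(0,\Gamma)$. PFT's pivot conditions on $\gamma$. We instead draw

$$\gamma'_{-j}\sim N\big(\delta^2\Gamma^{-1}\gamma_{-j},\ \delta^2I-\delta^4\Gamma^{-1}\big),\qquad\gamma_j'=0,$$

and condition on $U=\gamma-\gamma'$. Splitting off a diagonal part of a covariance in this way goes back to the probit simulator of Stern (1992).

Let $c=\hat o_E-a\tilde T-\gamma'$ and

$$h(x)=1\{z_j(c_j+x)>0\}\prod_{k\in E\setminus j}\Phi\Big(\frac{z_k(c_k+a_kx)}{\delta}\Big),$$

omitting the factors of unpenalized variables. With $\tilde s=s\sqrt{1+\eta^2}$, define

$$\mathcal P(\theta)=\frac{\int\Phi\Big(\frac{(1+\eta^2)T-\eta^2\theta-x}{\eta\tilde s}\Big)\,\phi\big(\frac{x-\theta}{\tilde s}\big)h(x)\,dx}{\int\phi\big(\frac{x-\theta}{\tilde s}\big)h(x)\,dx}. \tag{8}$$

PFT's pivot is the case $\gamma'=0$, with each factor $\Phi$ in $h$ replaced by an indicator.

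**Theorem 5.**

*(a) The pivot (8) is uniformly distributed given $(S,N,U)$.*

*(b) Conditionally on $S$, its one-sided tests are at least as powerful as PFT's, at every level and against every alternative.*

*(c) Its intervals satisfy $|C|\le\ell s\sqrt{1+\eta^{-2}}$. If variable $j$ is unpenalized, they also satisfy*

$$|C|\le\ell s\sqrt{1+\eta^{-2}\operatorname{cond}(G_{E\setminus j})\,R_j^2},$$

*where $R_j^2$ is the fraction of $\|x_j\|^2$ explained by the other selected columns.*

The improvement can be large. Let $v,x_1,\dots,x_d$ be orthonormal, and add an unpenalized column

$$x_0=v-\varrho\,d^{-1/2}\sum_{k=1}^dx_k .$$

**Proposition 5.1.** *In this design take $\mu=\beta_0x_0$ and $\sigma=1$, and fix $\varrho,\lambda,\eta>0$. Consider intervals for the coefficient of $x_0$, with lengths divided by the splitting length $\ell s\sqrt{1+\eta^{-2}}$. For PFT's interval, this ratio tends to $1$ in probability as $d\to\infty$. For (8), it is always at most*

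$$\Big(\frac{\eta^2+\varrho^2/(1+\varrho^2)}{\eta^2+1}\Big)^{1/2}.$$

For $\eta^2=1/2$ and $\varrho=1/3$, the bound is below $0.64$.

## 6 Discussion

The orthant probability in the soft-truncated likelihood comes from the choice of randomization. Independent noise on the coefficients removes it, and the smallest noise that meets the splitting guarantee is of this kind.

The results have several limits.

- They assume Gaussian errors of known variance.
- They give exact pivots for scalar targets. The normalizer of the joint likelihood is still a multivariate integral.
- Theorem 3 concerns worst-case length, uniformly in $\sigma$. It does not say that $F_*$ gives shorter intervals on average, and a smaller noise may suffice for one fixed design and one $\sigma$.
- The pivot (8) depends on an auxiliary draw.
- We report no numerical experiments.

## Appendix A: Proofs

**Proof of Proposition 2.1.** (a) Let $p=e^{-V}$ be the weighted density under $\theta$, let $P_\theta$ be its distribution function, and put $Z=Z(t,\theta)=\Phi^{-1}(P_\theta(t))$. We have $V''\le K:=s^{-2}+\kappa$. We first prove

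$$\partial_tZ\le\sqrt K, \tag{9}$$

which is a one-dimensional case of the contraction theorem of Caffarelli (2000).

Put $b=V'(t)/\sqrt K$. Integrate the inequality $p(t+x)\ge p(t)e^{-V'(t)x-Kx^2/2}$ over $x<0$ and over $x>0$. This gives

$$\sqrt K\,\Phi(Z)\ge p(t)\frac{\Phi(b)}{\phi(b)},\qquad \sqrt K\,\bar\Phi(Z)\ge p(t)\frac{\bar\Phi(b)}{\phi(b)} .$$

The ratio $\Phi/\phi$ increases and $\bar\Phi/\phi$ decreases. Use the first inequality if $b\ge Z$ and the second otherwise. In both cases $p(t)\le\sqrt K\phi(Z)$, which is (9).

By (9), $T$ has the law of $\psi(W)$, where $W\sim N(0,1)$ and $\psi(x)-x/\sqrt K$ is nondecreasing. Nondecreasing functions of $W$ are nonnegatively correlated, so

$$-\partial_\theta P_\theta(t)=s^{-2}\operatorname{Cov}\big(\psi(W),1\{W>Z\}\big)\ge\frac{\phi(Z)}{s^2\sqrt K}.$$

Hence $-\partial_\theta Z\ge(s^2\sqrt K)^{-1}$. Since $Z$ changes by $\ell$ across $C$, we obtain $|C|\le\ell s^2\sqrt K$.

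(b) Now $V''\ge K:=s^{-2}$, and the two integrated inequalities reverse. Use the first if $b\le Z$ and the second otherwise, to get $\partial_tZ\ge\sqrt K$. The remaining steps reverse as well, and give $|C|\ge\ell s$.

(c) Put $k(x)=w(T+x)e^{\rho'(T)x}/w(T)$. Then $k(x)=1-\frac12\rho''(T)x^2+o(x^2)$. Since $w$ is bounded, $|k(x)-1|\le Mx^2e^{M|x|}$ for some $M$. With $\vartheta=(\theta-T)/s-s\rho'(T)$, dominated convergence gives

$$\mathcal P(\theta)=\frac{\int_{-\infty}^0\phi(x-\vartheta)k(sx)\,dx}{\int\phi(x-\vartheta)k(sx)\,dx}=\Phi(-\vartheta)+\tfrac12\rho''(T)s^2\,\vartheta\phi(\vartheta)+o(s^2),$$

uniformly for bounded $\vartheta$. Here we used $\operatorname{Cov}((W+\vartheta)^2,1\{W\le-\vartheta\})=-\vartheta\phi(\vartheta)$. The pivot is strictly decreasing in $\theta$. So the endpoints of $C$ are at $\vartheta=\pm\frac\ell2\{1+\frac12\rho''(T)s^2\}+o(s^2)$. ∎

**Proof of Proposition 2.2.** The derivative of $\log f_*$ is $-x-x/(1+|x|)$. Hence $f_*$ is $C^2$, and $-(\log f_*)''=1+(1+|x|)^{-2}$.

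For $x\le0$ we have $F_*(x)=\frac12e^{x-x^2/2}$, so $-(\log F_*)''=1$. For $x>0$, put $b=1-F_*(x)=\frac12e^{-x-x^2/2}$. Then

$$-(\log F_*)''(x)=\frac{(1+x)^2b}{(1-b)^2}-\frac b{1-b}\ge0 .$$

This is at most $1$ if and only if $(1+x)^2b\le1-b$. That is the inequality $1+x+x^2/2\le e^{x+x^2/2}$, which holds.

The normal hazard $\phi/\bar\Phi$ is below $1$ at zero and has slope below $1$. It is therefore smaller than $1+x$, the hazard of (1), and the tail comparison follows. Finally,

$$v_*=\int_0^\infty2xe^{-x-x^2/2}dx=2-2\int_0^\infty e^{-x-x^2/2}dx,$$

and completing the square gives the stated value. ∎

**Proof of Theorem 1.** Fix $y$, $E$ and $z$, and set $o_{E^c}=0$ and $S_E=\lambda z$. Consider the affine map

$$(o_E,S_{E^c})\mapsto\xi=o-H^{-1}(X^\top y-S).$$

Its Jacobian is $\det\big((H^{-1})_{E^c,E^c}\big)$, which is positive and free of $y$. By the K.K.T. conditions, it maps $\{z_jo_j>0,\ j\in E\}\times(-\lambda,\lambda)^{E^c}$ onto the set of $\xi$ that select $(E,z)$, up to a null set. Changing variables and integrating out $o_E$ gives (4). Fubini's theorem gives (a).

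For (b), after normalization, (4) is the joint survival function of $(\xi_j,\xi_k)$ at $(-u_j,-u_k)$, given that the other coordinates equal $-u_{E^c}$. By hypothesis it is a product. By continuity, $g$ then factors in its $j$th and $k$th arguments whenever the others are fixed. Thus $\partial_j\log g$ does not depend on any argument other than the $j$th. So $\log g$ is a sum of univariate functions. ∎

**Proof of Theorem 2.** By Bayes' rule, the density of $y$ given $S$ is proportional to $\exp\{-\|y-\mu\|^2/2\sigma^2\}\pi_S(y)$. Given also $N$, the density of $T$ is proportional to $\phi((t-\theta)/s)w(t)$. So the pivot is uniform.

Given $S$, the vector $y$ is sufficient and follows a full exponential family, with $\mu^\top y=\theta T/\|\nu\|^2+\mu^\top N$. In such a family, the one-sided test for one natural parameter, conditional on the sufficient statistics for the others, is uniformly most powerful unbiased (Lehmann and Romano, 2005, Theorem 4.4.1). Its use for selective inference is due to Fithian et al. (2014).

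Finally, write $f=F'$ and $u=u(N)+at$. By (5),

$$\rho''(t)=-\sum_{j\in E}\frac{a_j^2}{\tau^2}(\log F)''\Big(\frac{z_ju_j}\tau\Big)-\sum_{k\notin E}\frac{a_k^2}{\tau^2}(\log f)''\Big(\frac{u_k}\tau\Big).$$

This lies in $[0,\kappa]$ by the curvature bounds of Section 2. Apply Proposition 2.1. ∎

**Proof of Proposition 3.1.** Condition on $S$ and on the residual $y-X_E\hat\beta$. Then $u_{E^c}$ and $u_E-\hat\beta$ are fixed. So $\hat\beta$ has density proportional to $e^{-V}$, where

$$V=\tfrac12(\hat\beta-\beta_E)^\top\Sigma^{-1}(\hat\beta-\beta_E)+R(u_E).$$

The error of the estimator is $\Sigma\nabla V$. Since $R\ge0$ has a bounded Hessian, integration by parts gives $\mathbb E\nabla V=0$ and $\mathbb E[\nabla V\nabla V^\top]=\mathbb E\nabla^2V$. These are the two unbiasedness claims. Minimum variance follows from the completeness of $y$ given $S$.

Now let $F=\Phi$ and

$$\Lambda(x)=\tfrac12x^2+\log\Phi(x)=\log\int_0^\infty e^{xo}\phi(o)\,do.$$

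Then $B(o)=\Lambda^*(o)-o^2/2$, where $\Lambda^*$ is the convex conjugate. We have $0<\Lambda''<1$, the range of $\Lambda'$ is $(0,\infty)$, and $\Lambda(-\infty)=-\infty$. So $B$ is a convex barrier on $(0,\infty)$. By conjugacy,

$$\min_o\{\tfrac12(o-x)^2+B(o)\}=-\log\Phi(x).$$

With $\operatorname{Cov}(\omega)=\tau^2H^2$, PT's implied parameters are $\bar\Sigma=\tau^2I$, $A=J=I$, $k=0$ and $A\hat\beta+b=u_E$. Their convex program therefore has value $R(u_E)$. If $o^*$ is its minimizer and $\mathcal B$ is the barrier, differentiation gives

$$\nabla R=\bar\Sigma^{-1}(u_E-o^*),\qquad\nabla^2R=\bar\Sigma^{-1}-\bar\Sigma^{-1}\big(\bar\Sigma^{-1}+\nabla^2\mathcal B(o^*)\big)^{-1}\bar\Sigma^{-1}.$$

Substituting these gives the formulas in PT's Theorems 2 and 4. ∎

**Proof of Theorem 3.** Part (a) follows from Theorem 2 and (6).

(b) Let $F_v$ be the distribution function of $\xi_j$ given $\xi_{-j}=v$, and let $\bar F_v=1-F_v$. Take $E=\{j\}$, so that $a=e_j$ and $s=\sigma/\|x_j\|$. By (4), with $v=-u_{-j}$, the weight is proportional to $\bar F_v(-u_j)$ if $z_j=1$, and to $F_v(-u_j)$ if $z_j=-1$.

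For fixed $S$, the vector $u(y)$ takes every value in $\mathbb R^p$. Let $\sigma\to0$ and compare Proposition 2.1(c) with (7). We find that, everywhere and for every $v$,

$$(\log F_v)''\ge-\tau^{-2},\qquad(\log\bar F_v)''\ge-\tau^{-2}.$$

Rescale and translate so that $\tau=1$ and $m_j=0$. Then $F_v(x)e^{x^2/2}$ and $\bar F_v(x)e^{x^2/2}$ are log-convex. By Hölder's inequality, the same holds after averaging over $v$, that is, for the marginal distribution function $F$ of $\xi_j$. Supporting lines at zero give constants $\alpha,\alpha'$ with

$$\bar F(x)\ge\tfrac12e^{-\alpha x-x^2/2},\qquad F(x)\ge\tfrac12e^{\alpha'x-x^2/2}\qquad(x\in\mathbb R).$$

Adding these, $\frac12(e^{-\alpha x}+e^{\alpha'x})\le e^{x^2/2}$ for all $x$. The first-order terms at zero force $\alpha=\alpha'$, and the second-order terms force $|\alpha|\le1$. This proves the tail bounds.

Let $Q$ and $Q_*$ be the quantile functions of $F$ and $F_*$. The tail bounds say that $(Q-Q_*)Q_*\ge0$ on $(0,1)$. We may assume that $\xi_j$ has finite variance. Since $\int Q_*=0$, the Cauchy–Schwarz inequality gives

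$$v_*=\int_0^1Q_*^2\le\int_0^1QQ_*\le\sqrt{v_*\operatorname{Var}(\xi_j)}. \tag{10}$$

(c) Equality in (10) forces $Q=Q_*$, so $F=F_*$. The functions $A_v(x)=\bar F_v(x)e^{x+x^2/2}$ are log-convex, hence convex. On $[0,\infty)$ their average over $v$ is the constant $1/2$. For almost every $v$, midpoint convexity is therefore an equality at all rational pairs, so $A_v$ is affine there. A positive affine function that is log-convex is constant.

The same argument applies to the left tail. So for some $c_v$,

$$\bar F_v(x)=c_ve^{-x-x^2/2},\qquad F_v(-x)=(1-c_v)e^{-x-x^2/2}\qquad(x\ge0).$$

Continuity of the conditional density at zero gives $c_v=1/2$. Thus $\xi_j$ has law $F_*$ and is independent of $\xi_{-j}$. If this holds for every $j$, the coordinates are i.i.d. The converse is immediate. ∎

**Proof of Theorem 4.** The noise in each query is fresh. By the chain rule and Theorem 1, the joint density of the subgradients given $y$ is proportional to $\prod_l\pi_{S^{(l)}}(y)$. The proof of Theorem 2 applies to this product, and the curvatures of the factors add. ∎

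**Proof of Theorem 5.** (a) Fix $(E,z,j)$, and define all the variables of Section 5 before conditioning on selection. Let $\Pi$ be the projection orthogonal to the columns of $X_E$. By construction,

$$\operatorname{Cov}(\gamma'_{-j})=\operatorname{Cov}(\gamma'_{-j},\gamma_{-j})=\delta^2I.$$

So the jointly Gaussian variables $T$, $N$, $\nu^\top\zeta$, $\Pi\zeta$, $\gamma'$ and $U$ are independent.

The inactive K.K.T. conditions and $S$ involve only $\Pi(y+\zeta)=\Pi N+\Pi\zeta$ (Lee et al., 2016). The active conditions prescribe the signs of

$$\hat o_E=c+a\tilde T+\gamma',\qquad c=G_E^{-1}(X_E^\top N-\lambda z)+U,$$

where $z_k=0$ for an unpenalized variable. Given $N$, $U$ and $\tilde T=x$, they hold with probability $h(x)$.

After selection, $\tilde T$ therefore has conditional density proportional to $\phi((x-\theta)/\tilde s)h(x)$. Given $\tilde T=x$, the statistic $T$ is still normal, with mean $(\eta^2\theta+x)/(1+\eta^2)$ and variance $\eta^2s^2/(1+\eta^2)$. Thus (8) is the conditional distribution function of $T$, evaluated at $T$.

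(b) PFT's test has exact level given $(S,N,\gamma)$. Given $S$, the vector $U$ is generated from $\gamma$ by independent randomness. So their test has exact level given $(S,N,\gamma,U)$, and hence given $(S,N,U)$.

Given $(S,N,U)$, the law of all the remaining variables depends on $\theta$ only through the factor $e^{\theta T/s^2}$. By the Neyman–Pearson lemma, the one-sided test from (8) is most powerful in this conditional experiment. Now average over $(N,U)$.

(c) For a set $A$ of positive measure and $W\sim N(0,\Theta)$, the function

$$t\mapsto e^{t^2b^\top\Theta^{-1}b/2}\,\mathbb P(W+bt\in A)$$

is a Laplace transform, and so it is log-convex. A weight of the form $\mathbb P(W+bt\in A)$ thus has $\rho''\le b^\top\Theta^{-1}b$. The same bound holds for mixtures over $A$.

The weight of $T$ is $w(t)=\mathbb E\,h(t+\nu^\top\zeta)$. It is such a mixture, over the level sets of $h$, with $b=1$ and $\Theta=\eta^2s^2$. Proposition 2.1(a) gives the first bound.

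If $j$ is unpenalized, then $w$ itself has this form, with $b=a_{-j}$ and $\Theta=\delta^2I+\eta^2s^2bb^\top$. Hence

$$s^2\rho''\le\eta^{-2}\frac{\chi}{1+\chi},\qquad\chi=\frac{\eta^2s^2\|b\|^2}{\delta^2}=\|\nu\|^2\|b\|^2\lambda_{\max}(G_{E\setminus j}).$$

The vector $\nu/\|\nu\|^2=x_j+X_{E\setminus j}b$ is the residual of $x_j$ on the other selected columns. So

$$\|X_{E\setminus j}b\|^2=R_j^2\|x_j\|^2,\qquad \|\nu\|^{-2}=(1-R_j^2)\|x_j\|^2.$$

With $k=\operatorname{cond}(G_{E\setminus j})\ge1$, we obtain $\chi\le kR_j^2/(1-R_j^2)$. Therefore $\chi/(1+\chi)\le kR_j^2$, and Proposition 2.1(a) gives the second bound. ∎

**Proof of Proposition 5.1.** Here $G_{E\setminus0}=I$ and $R_0^2\le\varrho^2/(1+\varrho^2)$. The bound for (8) follows from Theorem 5(c).

For PFT's interval we may take $\beta_0=0$, since $\beta_0$ only translates the problem. Put $r=\varrho/\sqrt d$ and $\tilde y_k=x_k^\top(y+\zeta)$ for $k\ge1$. The $\tilde y_k$ are i.i.d. $N(0,1+\eta^2)$, and $\hat o_k$ is the soft-thresholding of $\tilde y_k+r\hat o_0$ at level $\lambda$. The K.K.T. equation for $x_0$ gives

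$$|r\hat o_0|\le r|v^\top(y+\zeta)|+\varrho^2\lambda=O_p(1).$$

For every active $k\ge1$ we have $a_k=r$. So PFT's conditioning confines $\tilde T$ to an interval of width

$$\Delta=r^{-1}\Big(\min_{z_k=1}|\hat o_k|+\min_{z_k=-1}|\hat o_k|\Big).$$

By a union bound, the largest gap between the $\tilde y_k$ in any fixed bounded interval is $O_p(d^{-1}\log d)$. Applying this near $\pm\lambda-r\hat o_0$ gives $\Delta=O_p(d^{-1/2}\log d)$.

PFT's pivot averages the term $\Phi(\cdot)$ in the numerator of (8) over $x$ in this interval. At $x=\tilde T$, that term is the splitting pivot. So each endpoint of their interval lies within $\Delta/\eta^2$ of the corresponding splitting endpoint. Since $s\ge(1+\varrho^2)^{-1/2}$, the ratio of lengths tends to one. ∎
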